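# When Differentiable Architecture Pruning Is Random Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-temperature method of Colombo and Gao trains a pruning mask together with the weights, discards the weights, and transfers the mask to a new task. We ask how much this mask knows about its training data. For the unpenalized flow and any coercive, strictly convex loss in general position, the answer is nothing. The gates close independently of each other, with probabilities that do not depend on the data. This law is exact in every dimension and for arbitrarily correlated features. For non-convex losses, the information in the mask is at most the logarithm of a count of critical points, and it vanishes per connection in sufficiently wide regularized deep networks. The product law persists under small stochastic steps and, for small initializations, with binary gates and in interpolating least squares. A weak sparsity penalty adds one round of magnitude pruning, at a threshold fixed by the backward temperature.

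## 1 Introduction

**Motivation.** Architecture Pruning (AP), introduced by Colombo and Gao [6], is meant to extract a sub-architecture that remains useful without its weights. Each weight is multiplied by a steep sigmoid gate. Gates and weights are trained jointly, with a flatter sigmoid in the backward pass. The gates are then rounded and the weights are redrawn at random, so the mask is the only channel between the two tasks.

In the experiments of [6], random masks are sometimes competitive with learned ones, and reshuffling a learned mask within layers does little harm. This suggests a basic question: *what is the distribution of the learned mask, and how does it depend on the data?*

**In this paper.** We compute this distribution. For strictly convex losses, unpenalized AP is equal in law to deleting connections by independent coin flips and refitting the rest. The most important connection is deleted as often as the least important one. The mask does depend on the data once the initial signs are given, but the transfer step throws those signs away.

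**Technical contribution.** Using two temperatures freezes the signs of a random set of weights. A given critical point of a sub-network can then be reached only from certain sign patterns, whose total probability is the same for every loss. From this we obtain:

i) the exact law of the mask for strictly convex losses, and a pointwise bound on the law for non-convex losses (Theorem 2.1);

ii) a bound of $O(nH\log(D/nH))$ nats on the information in the mask of a regularized network of any depth, with $D$ connections, $H$ units and $n$ examples (Corollary 2.2);

iii) the same limit law for the discontinuous algorithm with binary gates (Theorem 2.3);

iv) a description of weakly penalized AP as random pruning, refitting and magnitude pruning, in this order (Theorem 2.4).

The main difficulty is in iii). Binary gates can oscillate, oscillation erodes the quantity that freezes the signs, and this erosion has to be controlled.

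**Related Work.** **Straight-through methods** [4] have convergence analyses for a single block of quantized variables [1, 7]. The convergence theorem stated in [6] likewise keeps the weights fixed. None of these gives the law of the output.

**Conservation laws** of the kind we use are familiar for exact gradients [9]. The closest dynamical work is by Jacobs and Burkholz [13]. They describe joint training of an unconstrained mask and weights as a mirror flow, observe that the initialization decides whether signs can change, and prove convergence when they can. We determine what happens when signs cannot change. The role of signs is also studied in [11, 16, 19].

**Information in masks** was proposed as a measure of complexity by Kumar, Luo and Sellke [14], who estimate it numerically for several pruning methods. Insensitivity to reshuffling was observed in [10]. We know of no earlier exact law for a mask trained jointly with its weights.

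**The counting step** is classical for strictly convex losses. It is a form of the bijectivity of the outmap of a unique sink orientation [12, 17], and is related to face counts under orthant symmetry [8]. Our contribution is to show that it governs AP, and to extend it to non-convex losses and interpolating models. We also borrow sign-pattern counting from [2, 18], small-step limits from [3], and the idea of excluding infinitely fast switching in piecewise analytic systems from [15].

## 2 Methods

### 2.1 Problem formulation

Let $L(x)=n^{-1}\sum_{a=1}^n\ell_a(x)$ be the training loss as a function of the effective weights $x\in\mathbb R^D$, with each $\ell_a$ of class $C^2$. Let $\sigma$ be the logistic function, fix $0<t_s<t_l$, and put
$$v(w)=\sigma(t_lw),\qquad h(w)=t_s\sigma'(t_sw),\qquad x=v(w)\circ\theta .$$
Scalar functions act entrywise and $\circ$ is the entrywise product. The AP updates are
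$$
\begin{aligned}
w^{k+1}&=w^k-\kappa\eta_k\big[h(w^k)\circ\theta^k\circ g^k+2\gamma(1+w^k)\big],\\
\theta^{k+1}&=\theta^k-\eta_k\big[v(w^k)\circ g^k+2\gamma\theta^k\big].
\end{aligned}\tag{1}
$$
Here $g^k=\nabla\ell_{a_k}(x^k)$, with independent uniform indices $a_k$. The steps $\eta_k>0$ are deterministic with $\sum_k\eta_k=\infty$, and $\kappa>0$ is the ratio of the two learning rates. The terms in $\gamma\ge0$ come from the penalty $\gamma(\|1+w\|^2+\|\theta\|^2)$ of [6, Appendix A.3]. The basic algorithm of [6, Appendix A.1] has $\gamma=0$. The returned mask is $\mathbf 1[w>0]$.

The *AP flow* is the continuous-time version of (1):
$$
\dot w=-\kappa\big[h(w)\circ\theta\circ\nabla L(x)+2\gamma(1+w)\big],\qquad
\dot\theta=-v(w)\circ\nabla L(x)-2\gamma\theta. \tag{2}
$$

Throughout, the $2D$ initial values are independent of each other and of the data, $w_i^0\ge0$, and each $\theta_i^0$ has an even density. This includes the Gaussian weights and half-Gaussian gate parameters of [6].

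### 2.2 Two-temperature sign locks

Define
$$\Phi(w)=\int_{-\infty}^w\frac{v(z)}{\kappa h(z)}\,dz,\qquad Q_i=\tfrac12\theta_i^2-\Phi(w_i).$$
The integral converges precisely because $t_s<t_l$. For every loss, (2) gives
$$\dot Q_i=2\gamma\big[\chi(w_i)-\theta_i^2\big],\qquad \chi(w)=\frac{(1+w)v(w)}{h(w)}. \tag{3}$$
When $\gamma=0$, each $Q_i$ is conserved. If $Q_i^0>0$, the weight $\theta_i$ can never vanish, and we call connection $i$ *locked*. Put
$$s_i=\operatorname{sign}(\theta_i^0)\,\mathbf 1[Q_i^0>0],\qquad p_i=\tfrac12\,\mathbb P(Q_i^0>0).$$
The $s_i\in\{-1,0,1\}$ are independent, and $\mathbb P(s_i=1)=\mathbb P(s_i=-1)=p_i$. For Gaussian weights, $0<p_i<1/2$. The law of *random pruning* at these rates is
$$\pi(m)=\prod_{i:\,m_i=0}p_i\prod_{i:\,m_i=1}(1-p_i),\qquad m\in\{0,1\}^D. \tag{4}$$
It does not involve the loss.

### 2.3 Convergence analysis

A *critical point of the mask* $m$ is a point $\xi$ with $\xi_i=0$ whenever $m_i=0$ and $\partial_iL(\xi)=0$ whenever $m_i=1$.

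**Assumption 1.** $L$ is coercive. The critical points of each mask are isolated, and at each of them the vector $\xi-\nabla L(\xi)$ has no zero entry.

The second sentence is a general-position condition. Assumption 1 holds for least squares with full column rank and almost every label vector. It also holds for ridge-penalized logistic regression with almost every design matrix, of any shape (Appendix B.1).

Call $c(\xi)=\operatorname{sign}(\xi-\nabla L(\xi))$ the *signature* of $\xi$. Let $N(m)$ be the number of distinct signatures among the critical points of $m$, and let $N=\max_mN(m)$. If $L$ is strictly convex, then $N=1$.

**Theorem 2.1.** *Let $\gamma=0$ and let $L$ satisfy Assumption 1.*

*(a) Almost surely, $x$ and $v(w)$ have limits $x^*$ and $v^*$ along the flow (2), and $x^*$ is a critical point of the mask $m^\infty=\mathbf 1[v^*>0]$. For every $m$,*
$$\mathbb P(m^\infty=m)\le N(m)\,\pi(m). \tag{5}$$
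*If $N=1$, in particular if $L$ is strictly convex, then $m^\infty$ has exactly the law $\pi$.*

*(b) For the iteration (1), let $\delta=\sum_k\eta_k^2$. There is an event $\Omega$, with $\mathbb P(\Omega)\to1$ as $\delta\to0$, on which the convergence statements of (a) hold. It satisfies $\mathbb P(\Omega,\ m^\infty=m)\le N(m)\pi(m)$ for every $m$.*

*(c) In both cases, $\mathbf 1[w_i>0]$ is eventually equal to $m_i^\infty$, unless $0<|x_i^*|\le|\theta_i^0|$.*

By (c), rounding can only remove additional connections whose fitted weights are no larger than their initial weights. Suppose that $L$ is strictly convex and that the initial weights are smaller in absolute value than every nonzero entry of every critical point. Then the mask returned by the flow has exactly the law $\pi$.

If the data $\mathcal D$ are random and Assumption 1 holds almost surely, (5) bounds the mutual information:
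$$I(m^\infty;\mathcal D)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(m^\infty\mid\mathcal D)\,\|\,\pi\big)\le\mathbb E\log N. \tag{6}$$
For deep networks, $N$ can be bounded without knowing the landscape.

**Corollary 2.2.** *Consider a feed-forward network without weight sharing, with $D$ connections and $H$ units, counting the input and bias units. Let its activations be $C^2$, and let $L_0$ be its training loss on $n\le D/(2H)$ examples, for a nonnegative $C^2$ loss function. Put $L(x)=L_0(x)+\frac\mu2\|x-\bar x\|^2$ with $\mu>0$. For almost every $\bar x$, Assumption 1 holds and*
$$\log N\le 2nH\log\frac{4eD}{nH}.$$
*For the flow with $\gamma=0$ and any nonempty set $S$ of connections, which may depend on $L$ but not on the initialization,*
$$\mathbb P\Big(\Big|\sum_{i\in S}(1-m^\infty_i-p_i)\Big|\ge\varepsilon|S|\Big)\le2Ne^{-2\varepsilon^2|S|}.$$

The centre $\bar x$ plays the role of pre-trained weights. The information per connection tends to zero when the average fan-in $D/H$ is large compared with $n$, whatever the depth. Every sufficiently large set of "important" connections is then pruned at essentially the random rate.

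We next consider the binary gate that the low-temperature sigmoid is meant to approximate.

**Assumption 2.** One of the following holds.

(a) $L$ is real-analytic, strictly convex, and satisfies Assumption 1.

(b) $L(x)=\frac12\|Ax-b\|^2$, where $A\in\mathbb R^{n\times D}$, $n\le D$, any $n$ columns of $A$ are independent, and $b$ avoids the finitely many hyperplanes given in (7) below.

**Theorem 2.3.** *Let $L$ satisfy Assumption 2. Run (1) with $\gamma=0$ and $v(w)=\mathbf 1[w>0]$, starting from $(w^0,\theta^0)=(\epsilon^2\hat w,\epsilon\hat\theta)$, where $(\hat w,\hat\theta)$ is distributed as in Section 2.1. Define $\pi$ by (4) with*
$$p_i=\tfrac12\,\mathbb P\big(\hat\theta_i^2>8\hat w_i/(\kappa t_s)\big).$$
*Let $m^T$ be the mask when the sum of the steps first reaches $T$, and let $\eta=\sup_k\eta_k$. There is $T_0=T_0(L)$ such that, for every $T\ge T_0$,*
$$\lim_{\epsilon\to0}\ \limsup_{\eta\to0}\ d_{\rm TV}\big(\mathrm{law}(m^T),\pi\big)=0 .$$

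If the gate parameters start at zero, $\pi$ is uniform on all $2^D$ architectures. The theorem includes the schedule $c/\sqrt k$ of [6], as $c\to0$.

Finally, we return to finite $t_l$ and switch on the penalty.

**Theorem 2.4.** *(a) For any differentiable loss and any $\gamma>0$, every equilibrium of (2) satisfies*
$$w_i>0\iff|x_i|>(2t_s)^{-1/2}.$$

*(b) Let $L$ be strictly convex and satisfy Assumption 1. For almost every initialization, the following holds. Let $x^*$ be the limit of the unpenalized flow, and let $(w^\gamma,x^\gamma)$ be the penalized flow from the same initialization. For every $\tau>0$, $x^\gamma(\tau/\gamma)\to x^*$ as $\gamma\to0$. If $|x_i^*|\ne(2t_s)^{-1/2}$, then for all sufficiently large $\tau$,*
$$\lim_{\gamma\to0}\mathbf 1\big[w_i^\gamma(\tau/\gamma)>0\big]=\mathbf 1\big[|x_i^*|>(2t_s)^{-1/2}\big].$$

By Theorem 2.1, $x^*$ minimizes $L$ over a sub-network drawn from $\pi$. Appendix A writes the resulting procedure as an algorithm. All proofs are in Appendix B.

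## 3 Examples

### 3.1 Correlated connections

Let $L(x)=\frac12(x_1-2)^2+\frac12(x_2-1)^2-\frac34(x_1-2)(x_2-1)$, and suppose that both connections are locked.

| Initial signs | Limit $x^*$ | Mask | Loss |
|---|---|---|---|
| $(+,+)$ | $(2,1)$ | $(1,1)$ | $0$ |
| $(+,-)$ | $(5/4,0)$ | $(1,0)$ | $7/32$ |
| $(-,-)$ | $(0,-1/2)$ | $(0,1)$ | $7/8$ |
| $(-,+)$ | $(0,0)$ | $(0,0)$ | $1$ |

Each mask occurs once. The mechanism is more than deleting the weights that start with the wrong sign. Relative to the dense minimizer, the second connection survives with the wrong sign in the third row and is deleted with the right sign in the fourth.

### 3.2 Non-convex losses

Let $L(x)=\sum_if_i(x_i)$, where independent fair coins set each $f_i(z)$ to $(z-1)^2$ or to $((z-\frac12)^2-1)^2$. Use Gaussian weights and the same initialization law for every connection, so that $p_i=p$.

Under the first function, a gate closes with probability $p$. Under the second, it closes only if $s_i=1$ and $x_i^0<1/2$, which has probability less than $p$. The coordinates are independent, so $I(m^\infty;\mathcal D)$ is a positive multiple of $D$. Since $\mathbb E\log N=\frac D2\log2$, the bound (6) has the right order here.

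## 4 Discussion

### 4.1 Results

In the strictly convex case, any procedure that receives only $m^\infty$ and new data performs exactly as it would after random pruning. If the initialization law is constant within layers, layer-wise reshuffling leaves the law of the mask unchanged.

A footnote of [6] suggests that convergence for fixed weights extends to joint training by standard arguments. Convergence to the minimum does not extend. For a strictly convex loss under Assumption 1, the joint flow reaches the minimum with probability exactly $\prod_i(1-p_i)$.

The second temperature is responsible. If $t_s=t_l$, define $\Phi$ by integrating from $0$. It then tends to $-\infty$ as $w\to-\infty$, so conservation of $Q_i$ bounds $w_i$ from below and no gate closes.

The penalty does put information into the mask. In the regime of Theorem 2.4, it does so only through the magnitudes of the fitted weights, so the architecture is not separated from them. The threshold grows as $t_s$ decreases. This is consistent with the complete pruning reported in [6] for its smallest $t_s$.

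Our results do not cover the VGG19 experiments of [6], which involve ReLU units, shared weights, many examples and a strong penalty. Theorems 2.1(b), 2.3 and 2.4(b) are limit statements without rates.

### 4.2 Directions

The following problems remain open:

- find the law of the mask under a strong penalty, with training stopped at a target sparsity;
- decide whether Theorem 2.3 needs a small initialization;
- bound the information in the mask of a deep network when the sample size exceeds the fan-in.

## A Algorithms

In the limit of Theorem 2.4(b), and barring ties at the threshold, AP has the same output law as the following procedure.

**input:** the loss $L$, the rates $p_i$, and the backward inverse temperature $t_s$

**1.** delete each connection $i$ independently with probability $p_i$

**2.** minimize $L$ over the remaining weights, obtaining $x^*$

**output:** the mask $\mathbf 1[|x^*|>(2t_s)^{-1/2}]$

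## B Convergence analysis

### B.1 Definitions

**Compatibility.** A mask $m$ and a vector $c\in\{\pm1\}^D$ are *compatible* with $s$ if, for every $i$,
$$m_i=0\iff s_i=-c_i.$$

**The function $W$.** For a scalar $x\ne0$, the map $w\mapsto x^2/(2v(w)^2)-\Phi(w)$ is a bijection of $\mathbb R$ with negative derivative. Hence $w_i=W(Q_i,x_i)$ whenever $x_i\neq0$, where $W$ is smooth and $\partial_QW<0$.

**General position.** To verify the last condition of Assumption 1, it suffices to check, for all masks, that $\partial_iL(\xi)\ne0$ when $m_i=0$. Indeed, if $m_i=1$ and $\xi_i=0$, then $\xi$ is a critical point of the mask with $i$ removed, and $\partial_iL(\xi)=0$.

For ridge-penalized logistic regression and $m_i=0$, the critical point does not depend on column $i$ of the design, and $\partial_iL(\xi)$ is a nonzero linear form in that column.

For least squares, let $A_i$ be column $i$, let $A_m$ consist of the columns kept by $m$, and let $\Pi_m$ project onto their span. Then $\partial_iL(\xi)=-A_i^\top(I-\Pi_m)b$, which is a nonzero linear form in $b$ if $A_i$ is outside that span.

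The condition on $b$ in Assumption 2(b) is
$$
\begin{aligned}
A_i^\top(I-\Pi_m)b&\ne0&&\text{for }|m|<n,\ m_i=0,\\
A_i^\top(A_mA_m^\top)^{-1}b&\ne0&&\text{for }|m|\ge n\text{ and all }i.
\end{aligned}\tag{7}
$$
In particular, $b$ is not in the span of fewer than $n$ columns.

**The vectors $c^m$.** Under Assumption 2(a), or under 2(b) with $|m|<n$, the mask $m$ has a unique critical point $\xi^m$, and we put $c^m=c(\xi^m)$. Under 2(b) with $|m|\ge n$, we put $c^m=\operatorname{sign}\big(A^\top(A_mA_m^\top)^{-1}b\big)$.

**Cones.** Let $K_s=\{x:s_ix_i\ge0\text{ for all }i\}$. The projection onto $K_s$ is $(P_su)_i=u_i\mathbf 1[s_iu_i\ge0]$.

We repeatedly use the fact that the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

### B.2 Assumptions and proofs

**Lemma B.1.** *Let $\mathcal C(m)\subset\{\pm1\}^D$ be non-random sets. Suppose that, on an event $\Omega$, a random mask $M$ and some $c\in\mathcal C(M)$ are compatible with $s$. Then $\mathbb P(\Omega,M=m)\le|\mathcal C(m)|\,\pi(m)$. If $\mathbb P(\Omega)=1$ and all the sets are singletons, then $M$ has law $\pi$.*

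**Proof of Lemma B.1.** For fixed $c$, the events $\{s_i=-c_i\}$ are independent with probabilities $p_i$. A fixed pair $(m,c)$ is therefore compatible with $s$ with probability $\pi(m)$, whatever $c$ is. A union bound gives the inequality. In the last case, both sides sum to one over $m$, so equality holds. $\square$

**Proof of Theorem 2.1.** Fix an initialization with all $Q_i^0$ and $\theta_i^0$ nonzero, which holds almost surely. Constants $C$ may depend on it, but not on the steps. Put
$$q=\tfrac12\min_i\min\{|Q_i^0|,(\theta_i^0)^2\}.$$

*Step 1: bounds.* Directly from the definitions,
$$
\begin{aligned}
w_i\ge0&\ \Longrightarrow\ \theta_i^2\le4x_i^2\ \text{ and }\ \Phi(w_i)\le2x_i^2-Q_i,\\
w_i\le0&\ \Longrightarrow\ \theta_i^2\le2Q_i+2\Phi(0).
\end{aligned}\tag{8}
$$
Since $\Phi$ increases to infinity, bounds on $x$ and $Q$ give a bound on $\theta$ and an upper bound on $w$.

*Step 2: dissipation along the flow.* Let $\beta=\sum_iv(w_i)^2(\partial_iL)^2$. From (2),
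$$\dot x_i=-\big[v(w_i)^2+\kappa v'(w_i)h(w_i)\theta_i^2\big]\,\partial_iL,$$
so $\frac d{dt}L\le-\beta$. By coercivity, $x$ is bounded. By Step 1, so are $\theta$, $\dot\theta$ and $\dot w$, and the flow exists for all times. The function $\beta$ is integrable and has bounded derivative, so $\beta\to0$.

*Step 3: dissipation along the iteration.* Assume $\delta\le1$. Let $\nu$ be the first $k$ for which $L(x^k)>L(x^0)+1$ or $\max_i|Q_i^k-Q_i^0|>q$. For $k<\nu$, Step 1 applies and the increments of $(w,\theta)$ are $O(\eta_k)$.

The functions $v'$ and $v''$ are bounded. Also $|\Phi''|\le(t_l+t_s)\Phi'$, which is bounded on each half-line $(-\infty,C]$. Taylor's formula gives, for $k<\nu$,
$$|Q_i^{k+1}-Q_i^k|\le C\eta_k^2,\qquad L(x^{k+1})\le L(x^k)-\eta_k\beta_k+\eta_ke_k+C\eta_k^2,$$
where the $e_k$ are bounded martingale differences. We set $e_k=0$ for $k\ge\nu$.

Call $\delta$ *small* for this initialization if $C\delta<\min\{q,1/2\}$ and the bound on the increments of $\theta$ is less than $\sqrt q$. In that case $\nu<\infty$ requires $\sup_k\sum_{j\le k}\eta_je_j>1/2$. By Doob's inequality, this has probability $O(\delta)$. Let $\Omega$ be the event that $\delta$ is small and $\nu=\infty$. Dominated convergence over the initialization gives $\mathbb P(\Omega)\to1$.

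On $\Omega$, each $Q_i^k$ converges. The stopped martingale parts of $L(x^k)$ and $w^k$ are bounded in $L^2$, so they also converge, after removing a null set. Hence $\sum_k\eta_k\beta_k<\infty$. Since $|\beta_{k+1}-\beta_k|\le C\eta_k$, whenever $\beta_k\ge2\varepsilon$ it stays at least $\varepsilon$ over steps of total length at least $\varepsilon/C$. Therefore $\beta_k\to0$.

*Step 4: the limit.* From here on, the two cases are the same. We have $|Q_i-Q_i^0|\le q$, so a locked weight satisfies $\theta_i^2\ge2q$ and keeps its sign.

Since $x_i\partial_iL=\theta_iv(w_i)\partial_iL\to0$, every accumulation point of $x$ is a critical point of its own support. A bounded set contains finitely many such points. The set of accumulation points is connected, because the path is continuous or has vanishing increments. Hence $x\to x^*$. Let $m$ be the support of $x^*$ and let $c=c(x^*)$.

If $m_i=1$, then $w_i=W(Q_i,x_i)$ has a finite limit, so $v_i^*>0$. Moreover, $s_i$ is $0$ or $\operatorname{sign}x_i^*=c_i$.

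If $m_i=0$, then $\partial_iL(x^*)\ne0$. Thus $\beta\to0$ forces $v(w_i)\to0$ and $w_i\to-\infty$. Since $Q_i\ge-\Phi(w_i)\to0$, the connection is locked. If $s_i\partial_iL(x^*)$ were negative, the drift of $w_i$ would eventually be positive. As its martingale part converges, this would contradict $w_i\to-\infty$. Hence $s_i=\operatorname{sign}\partial_iL(x^*)=-c_i$.

So $m=m^\infty$, and $(m,c)$ is compatible with $s$. Lemma B.1 proves (a) and (b).

*Step 5: rounding.* If $m_i=0$, then $w_i<0$ eventually. If $m_i=1$ and $\lim w_i\le0$, then $v_i^*\le1/2$ and
$$\lim\theta_i^2\le2Q_i^0+2q+2\Phi(w_i^0)\le2(\theta_i^0)^2.$$
This gives $|x_i^*|\le|\theta_i^0|$ and proves (c). $\square$

**Proof of Corollary 2.2.** Coercivity is clear. The critical points of $m$ are the points $\xi$, vanishing outside $m$, that solve
$$\partial_iL_0(\xi)+\mu\xi_i=\mu\bar x_i\qquad(m_i=1).$$
This is a $C^1$ system of $|m|$ equations in $|m|$ unknowns. By Sard's theorem, its solutions are isolated for almost every $\bar x$.

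Suppose that also $\partial_jL(\xi)=0$ for some $j$ with $m_j=0$. Then $|m|+1$ coordinates of $\bar x$ lie in a $C^1$ image of $\mathbb R^{|m|}$, which is a null set. This proves Assumption 1 for almost every $\bar x$.

At any critical point, $c_i(\xi)=\operatorname{sign}(\mu\bar x_i-\partial_iL_0(\xi))$, whether $m_i$ is $0$ or $1$. If connection $i$ runs from unit $j$ to unit $j'$, back-propagation gives
$$\partial_iL_0=\sum_{a=1}^n\phi_{aj}\psi_{aj'},$$
where $\phi_{aj}$ is an activation and $\psi_{aj'}$ is a back-propagated error. Treat these as $2nH$ free variables. Every signature is then a sign vector of $D$ fixed quadratic polynomials.

Warren's theorem [18] states that $D$ real polynomials of degree at most $d$ in $r\le D$ variables attain at most $(4edD/r)^r$ sign vectors in $\{\pm1\}^D$. Taking $d=2$ and $r=2nH$ bounds $N$. The last claim follows from (5) and Hoeffding's inequality under $\pi$. $\square$

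We will show that the binary-gate iteration tracks the solution of
$$\dot u=-\nabla L(P_su),\qquad u(0)=0. \tag{9}$$

**Lemma B.2.** *Under Assumption 2, for every $s\in\{-1,0,1\}^D$, the solution of (9) exists for all $t\ge0$, and:*

*(a) there is a mask $m=m(s)$ such that $(m,c^m)$ is compatible with $s$ and $\operatorname{sign}u(t)=c^m$ for all large $t$;*

*(b) each $u_i$ has finitely many zeros in every bounded interval.*

**Proof of Lemma B.2.** Put $x=P_su$, and let $x^\circ$ minimize $L$ on $K_s$. Under Assumption 2(b), such a point exists because the cone $AK_s$ is closed. The function
$$V=\tfrac12\|P_su\|^2-u^\top x^\circ+\tfrac12\|x^\circ\|^2$$
satisfies $V\ge\frac12\|x-x^\circ\|^2$. By convexity, $\dot V=-(x-x^\circ)^\top\nabla L(x)\le0$. So $x$ is bounded and the solution is global.

*(a)* Suppose first that Assumption 2(b) holds and $b\in AK_s$. Then $u=A^\top\lambda$, where $\lambda$ follows the gradient flow of the convex function
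$$F(\lambda)=\tfrac12\|P_sA^\top\lambda\|^2-b^\top\lambda.$$
By the Karush–Kuhn–Tucker conditions, the point of least norm in the polyhedron $\{x\in K_s:Ax=b\}$ has the form $P_sA^\top\lambda^\circ$. Thus $\nabla F(\lambda^\circ)=0$. The gradient flow of a convex $C^1$ function on $\mathbb R^n$ that has a minimizer converges to a minimizer [5]. Call the limit $\lambda^*$.

Put $u^*=A^\top\lambda^*$ and $m_i=\mathbf 1[s_iu_i^*\ge0]$. Then $A_mA_m^\top\lambda^*=b$. By (7), $|m|\ge n$ and $\operatorname{sign}u^*=c^m$, which proves the claim.

In the remaining cases, $\frac d{dt}L(x)=-\sum_{i:x_i\ne0}(\partial_iL)^2$ almost everywhere. Each $(x_i\partial_iL)^2$ is therefore integrable and Lipschitz, and tends to zero. So the accumulation points of $x$ are critical points of their supports. Under Assumption 2(b), these supports have size less than $n$, since otherwise $b\in AK_s$. There are finitely many candidates, and hence $x\to\xi^m$ for some $m$.

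If $m_i=1$, then eventually $u_i=x_i$ has sign $c_i^m$, and $s_i\neq-c_i^m$. If $m_i=0$, then $c_i^mu_i\to\infty$ while $x_i\to0$, so $s_i=-c_i^m$.

*(b)* For a mask $m$, consider the analytic system
$$\dot{\tilde u}=-\nabla L(m\circ\tilde u), \tag{10}$$
started in the range of $A^\top$ under Assumption 2(b). Its solutions exist for all later times and eventually have sign vector $c^m$. Indeed, when $\xi^m$ is defined, $m\circ\tilde u$ is a gradient flow converging to $\xi^m$, and the other coordinates diverge in the direction of $-\nabla L(\xi^m)$. Otherwise, $\tilde u=A^\top\tilde\lambda$ with $\tilde\lambda\to(A_mA_m^\top)^{-1}b$. By analyticity, each $\tilde u_i$ has isolated zeros.

It now suffices to show that $u$ agrees with a solution of (10), for some mask, on each side of any time $t_0$.

Order the formal power series in $z=t-t_0$ by the sign of their first nonzero coefficient. This defines $P_s$ on vectors of series, and $P_s$ preserves congruence modulo $z^k$. On series with constant term $u(t_0)$, consider the map
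$$f\mapsto u(t_0)-\int_0^z\nabla L(P_sf).$$
It turns congruence modulo $z^k$ into congruence modulo $z^{k+1}$, so it has a fixed point $f$.

Put $m_i=\mathbf 1[s_if_i\ge0]$. Then $P_sf=m\circ f$, so $f$ is the Taylor series of the solution $\tilde u$ of (10) through $u(t_0)$. Just to the right of $t_0$, the signs of $\tilde u$ equal its formal signs. Thus $\tilde u$ solves the differential equation in (9) there, and uniqueness gives $u=\tilde u$. The same argument with $z=t_0-t$, and the sign of the integral reversed, handles the left side. $\square$

**Proof of Theorem 2.3.** Choose $T_0$ so that, for all $3^D$ vectors $s$, the signs in Lemma B.2(a) have settled by time $T_0$. Put
$$\hat Q_i=\tfrac12\hat\theta_i^2-\frac{4\hat w_i}{\kappa t_s},\qquad s_i=\operatorname{sign}(\hat\theta_i)\,\mathbf 1[\hat Q_i>0].$$
By Lemmas B.1 and B.2, $m(s)$ has law $\pi$.

Fix $(\hat w,\hat\theta)$ with all $\hat Q_i\ne0$, which holds almost surely. We show that, for each sufficiently small $\epsilon$, $m^T\to m(s)$ in probability as $\eta\to0$. The bound required on $\epsilon$ is locally uniform in $(\hat w,\hat\theta)$, so averaging over the initialization proves the theorem.

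*Step 1: small-step limits.* Take a ball containing the unit neighbourhood of $P_su([0,T])$, and compose each $\nabla\ell_a$ with the projection onto this ball. The modified gradients are bounded. Their mean $G$ is $\Lambda$-Lipschitz, with $\Lambda$ independent of $\epsilon$. Step 3 will show that the modification is never used.

Define
$$y_i^k=\int_0^{w_i^k}\frac{dz}{\kappa h(z)},\qquad U^k=-\sum_{j<k}\eta_jg^j.$$
Interpolate $(\theta^k,y^k,U^k)$ linearly between the times $\sum_{j<k}\eta_j$. These paths are uniformly Lipschitz on bounded time intervals, and
$$y^{k+1}-y^k=\theta^k\circ(U^{k+1}-U^k)+O(\eta_k^2).$$

The martingales $\sum_j\eta_j(g^j-G(x^j))$ and $\sum_j\eta_jv(w^j)\circ(g^j-G(x^j))$ have variance $O(\eta)$ up to time $T$. Every sequence of schedules with $\eta\to0$ therefore has a subsequence along which both tend to zero uniformly, almost surely. Fix such an outcome. By the Arzelà–Ascoli theorem, it is enough to analyse an arbitrary uniform limit $(\theta,y,U)$ on $[0,T]$ of a further subsequence.

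Put
$$X_i=\theta_i\mathbf 1[y_i>0],\qquad\rho=\sum_i|\theta_i|\,\mathbf 1[y_i=0].$$
Near a time $t$, the gates with $y_i(t)\ne0$ are constant. The iterates $x^k$ at nearby times thus lie within $\rho(t)+o(1)$ of $X(t)$. Summing the updates over a shrinking window gives, almost everywhere,
$$\|\dot U+G(X)\|\le\Lambda\rho,\qquad\dot y=\theta\circ\dot U, \tag{11}$$
$$\dot\theta_i=\dot U_i\mathbf 1[y_i>0]\ \text{ if }y_i\ne0,\qquad|\dot\theta_i|\le|G_i(X)|+\Lambda\rho\le|\dot U_i|+2\Lambda\rho. \tag{12}$$

*Step 2: tracking while the locks hold.* In this proof, let $Q_i=\frac12\theta_i^2-\max(y_i,0)$. By (11) and (12), $Q_i$ is locally constant where $y_i\ne0$. Since $h(0)=t_s/4$, we have $Q_i(0)=\epsilon^2(\hat Q_i+o(1))$ as $\epsilon\to0$. All estimates below are uniform over the possible limits.

If $s_i=0$, then $y_i\ge-Q_i(0)>0$ for as long as $y_i$ is positive, and hence at all times. So $X_i=\theta_i=U_i+O(\epsilon)$.

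For the other coordinates, we may assume $s_i=1$, by reflection. Put $r_i=\sqrt{2Q_i}$, so that $r_i(0)$ is of exact order $\epsilon$. Let $[0,T_1]\subset[0,T]$ be the maximal interval on which $|r_i-r_i(0)|\le r_i(0)/2$ for all locked $i$. On this interval $\theta_i\ge r_i>0$, with equality exactly where $y_i\le0$. In particular, $\rho=O(\epsilon)$.

Almost everywhere on $\{y_i=0\}$, we have $\dot y_i=0$, hence $\dot U_i=0$, and also $\dot r_i=\dot\theta_i$. By (12),
$$|\dot r_i|\le C\epsilon\,\mathbf 1[y_i=0]. \tag{13}$$

Now consider the Lipschitz function
$$\zeta_i=\theta_i-r_i+\frac{\min(y_i,0)}{r_i},$$
which has the same sign as $y_i$. Where $y_i\ne0$, (11) and (12) give $\dot\zeta_i=\dot U_i$. On $\{y_i=0\}$, both derivatives vanish almost everywhere. Hence $\zeta_i=U_i+O(\epsilon)$, and
$$X_i=(\zeta_i+r_i)\,\mathbf 1[\zeta_i>0]=\max(U_i,0)+O(\epsilon).$$
Altogether, $X=P_sU+O(\epsilon)$. By (11) and Grönwall's inequality, $U=u+O(\epsilon)$ on $[0,T_1]$.

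*Step 3: the locks hold until time $T$.* On $[0,T_1]$, the set $\{y_i=0\}=\{\zeta_i=0\}$ is contained in $\{t\le T:|u_i(t)|\le C\epsilon\}$. By Lemma B.2(b), the measure of the latter set tends to zero with $\epsilon$. Thus (13) gives $|r_i-r_i(0)|=o(\epsilon)$, which forces $T_1=T$ for small $\epsilon$.

It follows that, for small $\eta$, the iterates stay within $O(\epsilon)$ of $P_su([0,T])$. The projection of Step 1 is therefore inactive. Finally, $u(T)$ has no zero entry. For small $\epsilon$, $y_i(T)$ has the sign of $s_iu_i(T)$ when $i$ is locked, and it is positive otherwise. Every limit thus has $y(T)$ with no zero entry and $\mathbf 1[y(T)>0]=m(s)$, as required. $\square$

**Proof of Theorem 2.4.** Put $J(w)=v(w)^2\chi(w)=(1+w)v(w)^3/h(w)$. The logarithmic derivative of $v^3/h$ is
$$3t_l(1-v(w))+t_s\tanh(t_sw/2).$$
It is positive for $w\ge0$ and at least $\frac32t_l-t_s>0$ for $w<0$. So $J$ is negative below $-1$ and increases strictly from $0$ to $\infty$ on $[-1,\infty)$. Also $J(0)=1/(2t_s)$.

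*(a)* At an equilibrium, (3) gives $x_i^2=J(w_i)$, and the claim follows.

*(b)* Fix $\tau$, and let $\gamma\le1$. Constants may depend on $\tau$ and the initialization, but not on $\gamma$.

*Step 1: bounds.* Define
$$\mathcal E=L(x)+\gamma\sum_i\big[\theta_i^2+R(w_i)\big],\qquad R(w)=\int_{-1}^w\frac{2(1+z)v'(z)}{h(z)}\,dz.$$
The function $R$ is nonnegative, and it is bounded because $t_s<t_l$. Along (2),
$$\partial_{\theta_i}\mathcal E=-\dot\theta_i,\qquad\partial_{w_i}\mathcal E=-\frac{v'(w_i)}{\kappa h(w_i)}\,\dot w_i.$$
So $\mathcal E$ is nonincreasing and $x$ is bounded.

The function $\chi$ is bounded below. By (3) and (8), $\dot Q_i\ge-C\gamma$ whenever $Q_i\le0$, so $Q_i\ge-C$ on $[0,\tau/\gamma]$. Then (8) bounds $w_i$ from above, (3) bounds $Q_i$ from above, and (8) bounds $\theta_i$. Consequently the flow exists on this interval, $|\dot Q_i|\le C\gamma$, and
$$L(x^\gamma(t))\le L(x^\gamma(t_0))+C\gamma\qquad(t_0\le t\le\tau/\gamma). \tag{14}$$

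*Step 2: closed gates stay closed.* Let $Z=\{i:x_i^*=0\}$ and $K=\{x:s_ix_i\ge0\text{ for }i\in Z\}$. The proof of Theorem 2.1 gives $s_i\partial_iL(x^*)>0$ on $Z$ and $\partial_iL(x^*)=0$ elsewhere. So $x^*$ is the unique minimizer of $L$ on $K$.

Given $\varepsilon>0$, choose $\varepsilon'>0$ such that $x\in K$ and $L(x)\le L(x^*)+\varepsilon'$ imply $\|x-x^*\|\le\varepsilon$. Choose $t_0$ at which the unpenalized flow has loss below $L(x^*)+\varepsilon'/2$. Continuous dependence on $\gamma$ and (14) give, for small $\gamma$,
$$L(x^\gamma(t))\le L(x^*)+\varepsilon'\qquad(t_0\le t\le\tau/\gamma).$$

For $i\in Z$, put $q_i=\frac14e^{-4\tau}Q_i^0>0$. For small $\gamma$, $Q_i\ge\frac34Q_i^0$ on $[0,t_0]$. After $t_0$, as long as $Q_i\ge q_i$ for all $i\in Z$, these weights keep their signs, so $x^\gamma\in K$. Hence $\|x^\gamma-x^*\|\le\varepsilon$ and $v(w_i)\le\varepsilon/\sqrt{2q_i}$ for $i\in Z$.

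Rewrite (3) as
$$\dot Q_i=-4\gamma Q_i+2\gamma\big[\chi(w_i)-2\Phi(w_i)\big].$$
Both $\chi$ and $\Phi$ vanish at $-\infty$, so the bracket tends to zero with $\varepsilon$, uniformly in time. Integrating gives $Q_i\ge3q_i-o(1)\ge2q_i$ for small $\varepsilon$. The condition $Q_i\ge q_i$ therefore persists until $\tau/\gamma$. This proves that $x^\gamma(\tau/\gamma)\to x^*$, and that $w_i^\gamma(\tau/\gamma)<0$ for $i\in Z$ and small $\gamma$.

*Step 3: the other gates.* For $i\notin Z$, use the slow time $\gamma t$. Equation (3) becomes
$$Q_i'=\frac{2\,[J(w_i)-x_i^2]}{v(w_i)^2},\qquad w_i=W(Q_i,x_i).$$
Here $Q_i$ is bounded, and $|x_i-x_i^*|\le\varepsilon$ from slow time $\gamma t_0$ onward. Let $\gamma\to0$ and then $\varepsilon\to0$. By Grönwall's inequality, $w_i^\gamma(\tau/\gamma)$ tends to $\bar w(\tau)=W(\bar Q(\tau),x_i^*)$, where $\bar Q$ solves the same equation with $x_i=x_i^*$ and $\bar Q(0)=Q_i^0$.

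Since $\partial_QW<0$, $\bar w$ solves an autonomous scalar equation whose velocity has the sign of $(x_i^*)^2-J(\bar w)$. It therefore converges, as $\tau\to\infty$, to the unique solution of $J(w)=(x_i^*)^2$. That solution has the sign of $(x_i^*)^2-1/(2t_s)$, which completes the proof. $\square$
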